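\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lm}{L_{\mathrm{mask}}}
\newcommand{\Lr}{\overline{L}_{\mathrm{mask}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

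\title{Hiding Data Identifies the Dictionary:\\ Recovery Guarantees for Masked Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In over-realized sparse coding, a dictionary with $p'$ atoms is fitted to noisy $k$-sparse combinations of $p\le p'$ unknown atoms. Chidambaram, Wu, Cheng and Ge proposed a masking objective for this problem and proved that, for Gaussian coefficients, the ground truth attains an asymptotically optimal loss. That leaves open whether minimizing the objective recovers the ground truth. We prove that it does. If all supports occur, the hidden rows satisfy a rank condition, and $p'<2p-k$, then \emph{every} near-minimizer recovers \emph{every} atom as the noise level $\sigma$ tends to zero. The coefficients may have any density with finite variance, and the learned dictionary need not be incoherent. The width $2p-k$ is sharp for exhaustive decoding, and at larger widths at most $\sqrt{kp'}$ atoms are lost. We also replace the earlier limit by an explicit $O(\sigma^3)$ bound on the loss gap. Finally, we separate masking from reconstruction at the level of their minimizers. For Gaussian coefficients, generic dictionaries and randomly drawn masks, all minimizers of the masking objective have squared recovery error $O(\sigma^3)$. With just one extra atom, all minimizers of the reconstruction objective have error $\Theta(\sigma^2)$.
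\end{abstract}

\section{Introduction}
Sparse coding explains each observation by a few elements of a learned dictionary. It has been used as a model of vision \citep{of97} and, more recently, to interpret the representations of language models \citep{pkg26}. In such applications the learned atoms are themselves the object of interest, so one wants to know that they are the atoms that produced the data.

The usual model is $y=Az+\sigma g$, with a ground-truth dictionary $A\in\R^{d\times p}$, a $k$-sparse code $z$, and standard Gaussian noise $g$. Since $p$ is rarely known, one often fits an \emph{over-realized} dictionary $B\in\R^{d\times p'}$ with $p'>p$ \citep{syz22}. \citet{cwcg23} observed that the spare atoms can be spent on fitting noise. Their remedy is to compute the code from some coordinates of $y$ and to measure the error on the others. Their main theorem states that, for Gaussian coefficients and incoherent $A$, the masked loss of $A$ approaches the optimal masked loss as the signal grows.

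This is a statement about the loss at $A$. It places no constraint on other dictionaries whose loss is equally small, and we will see that some of these contain no atom of $A$ at all. Two questions therefore remain:
\begin{quote}\em
When must a dictionary with small masked loss contain the ground truth? And is it then more accurate than a dictionary with small reconstruction loss?
\end{quote}

\subsection{Main Contributions and Outline}
We answer both questions for population losses at small noise. We fix the law of $z$ and let $\sigma\to0$. By homogeneity, the theorem of \citet{cwcg23} then says that the loss of $A$ is within $o(\sigma^2)$ of optimal. Section~\ref{prelim} sets up the problem, and Section~\ref{main} states the following results.

For the reconstruction objective, Theorem~\ref{overfit} shows that already at $p'=p+1$ every minimizer has squared recovery error $\Omega(\sigma^2)$. The earlier negative result constructs one dictionary that outperforms $A$, using $\Omega(p^2d)$ atoms.

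For the masking objective, Theorem~\ref{value} extends the $o(\sigma^2)$ bound from Gaussian coefficients to all densities with finite variance, which addresses a question in the conclusion of \citet{cwcg23}. For densities of bounded variation it gives an explicit $O(\sigma^3)$ bound, valid at every noise level.

Our main results are the converse statements. Theorem~\ref{recovery} shows that, even with a single fixed mask, every dictionary whose loss is within $o(\sigma^2)$ of optimal recovers all atoms if $p'<2p-k$, and all but $\sqrt{kp'}$ atoms in general. Proposition~\ref{sharp} shows that a restriction on the width is necessary. Theorem~\ref{fast} shows that random masks reduce the recovery error to $O(\sigma^3)$, below the floor that Theorem~\ref{overfit} imposes on reconstruction. Complete proofs are in Appendix~\ref{proofs}.

\subsection{Related Work}
\textbf{Compressed Sensing.} Our condition for orthogonal matching pursuit (OMP) is a margin form of the exact recovery condition of \citet{tropp04}. Noisy support recovery by OMP was analyzed by \citet{cw11}, whose result \citet{cwcg23} use. We give a direct argument that also controls the error when OMP fails. The asymptotic Bayes optimality of least squares under a prior with a density is known from the theory of MMSE dimension \citep{wv11}. We include a short quantitative proof of the version we need.

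\textbf{Sparse Coding.} \citet{gjb15} locate a local minimum near $A$ under noise when $p'=p$, and \citet{syz22} treat $p'>p$ without noise. Global uniqueness proofs match each true support to a learned support by pigeonholing and then intersect the resulting subspaces \citep{aeb06,hs15,gh19}. We follow that outline. The closest result is due to \citet{gh19}. Given accurate reconstructions of \emph{all} coordinates on a suitable $r$-regular family of supports, they recover $p-(r-1)(p'-p)$ atoms, each to a distance linear in the noise. For $k\ge2$ their guarantee loses at least one true atom per extra learned atom. Ours loses none up to width $2p-k-1$, at the price of requiring all supports. \citet{pkg26} recover the most frequent atoms with constants independent of the width. They assume noiseless data and a lower restricted isometry bound on the \emph{learned} dictionary, which excludes the nearly parallel atoms responsible for overfitting here.

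\textbf{Self-Supervised Learning.} The reduction of a masked loss to a prediction risk appears in \citet{br19}. We take it, together with the comparison to a support oracle, from \citet{cwcg23}. \citet{lhrr22} study whether masked prediction identifies the parameters of hidden Markov models. \citet{mbz26} separate masked autoencoders from PCA in a single-spike model with heterogeneous noise, and study how resampling masks affects sample complexity. Our separation holds with homogeneous noise and infinite data. We are not aware of an earlier recovery guarantee for all minimizers of the masked sparse coding objective.

\section{Preliminaries and Setup}\label{prelim}
\textbf{Notation.} We write $A_i$ for a column of $A$ and $A_S$ for the columns indexed by $S$. The letter $S$ always denotes a $k$-element subset of $[p]=\{1,\dots,p\}$, where $1\le k<p$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. We set $V_S=\spn(A_S)$ and $Q_S=I-\Pi_{V_S}$. A mask $M\subset[d]$ is the set of \emph{visible} coordinates, $M^c$ is the set of hidden ones, and $P_Mx=[x]_M$ is the restriction of $x$ to $M$. Norms are Euclidean or operator norms, and $X^+$ is the pseudoinverse of $X$.

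Dictionaries have unit columns unless we say otherwise. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $A$, $k$, $p'$, the masks and the law of $z$. They never depend on $\sigma$, on $B$, or on the optimization error $\varepsilon$.

\subsection{Background on Sparse Coding}
As in \citet{syz22} and \citet{cwcg23}, recovery is measured by
\[
\err_i(B)=\min_{j\in[p'],\,\tau=\pm1}\norm{A_i-\tau B_j}^2,\qquad d_R(A,B)=\frac1p\sum_{i=1}^p\err_i(B).
\]
The reconstruction objective is
\[
L(B)=\E\min_{\norm{\hat z}_0\le k}\norm{y-B\hat z}^2 .
\]

\subsection{Decoders and the Masking Objective}
A decoder uses $[y]_M$ to choose a set $T$ of $k$ columns. It returns the vector $\hat z$ supported on $T$ with $[\hat z]_T=(P_MB_T)^+[y]_M$. We consider two decoders, with ties broken measurably. \emph{Exhaustive search} chooses $T$ to minimize the visible residual. \emph{OMP} builds $T$ in $k$ steps, each time adding the unused column whose normalized visible part has the largest absolute inner product with the current least squares residual. Results hold for both decoders unless we specify one.

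The masking objective and its average over masks are
\[
\Lm(B,M)=\E\norm{[y-B\hat z]_{M^c}}^2,\qquad \Lr(B)=\E_M\,\Lm(B,M),
\]
where $M^c$ is uniform among the sets of a given size $h$. The theory in \citet{cwcg23} concerns $\Lm$, while their training algorithm draws masks as in $\Lr$.

\subsection{Conditions on the Data-Generating Process}
The following assumption is in force throughout.

\begin{assumption}\label{data}
We observe $y=Az+\sigma g$, where $\sigma>0$ and $g\sim\mathcal N(0,I_d)$ is independent of $z$. The support of $z$ equals $S$ with probability $\pi_S$. Given $S$, the vector $[z]_S$ has a density $\rho_S$ on $\R^k$ with finite second moment.
\end{assumption}

\begin{definition}[Regularity]
Let $\omega(t)=\max_{S:\pi_S>0}\sup_{\norm{x}\le t}\norm{\rho_S(\cdot+x)-\rho_S}_{L^1}$. We call $z$ \emph{$\kappa$-regular} if $\omega(t)\le\kappa t$ for all $t$, and \emph{regular} if this holds for some $\kappa$.
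\end{definition}

Translation is continuous in $L^1$, so we always have $\omega\le2$ and $\omega(t)\to0$ as $t\to0$. Regularity means that the densities have bounded variation. Independent uniform or Laplace coefficients are regular, and $\mathcal N(0,\sigma_z^2I_k)$ coefficients are $(1/\sigma_z)$-regular.

\begin{definition}[Decodable Mask]\label{decodable}
Suppose $P_MA$ has no zero column, and let $\Lambda$ be $P_MA$ with its columns normalized. We call $M$ \emph{decodable} if there is $\lambda>0$ with $\norm{\Lambda x}\ge\lambda\norm x$ for all $2k$-sparse $x$. For OMP we also require $\gamma>0$ such that
\begin{equation}\label{margin}
\max_{i\in S}|\ip{\Lambda_i}{x}|-\max_{j\notin S}|\ip{\Lambda_j}{x}|\ge\gamma\norm x
\qquad\text{for all $S$ and all }x\in\spn(\Lambda_S).
\end{equation}
We put $K=2\sqrt k/\lambda^2+1/(\gamma\lambda)$, omitting the second term for exhaustive search.
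\end{definition}

This includes the incoherent case of \citet{cwcg23}. Suppose that $|\ip{\Lambda_i}{\Lambda_j}|\le\mu$ for $i\ne j$ and that $\alpha=1-(2k-1)\mu>0$. Gershgorin's theorem allows $\lambda^2=\alpha$. For $x=\Lambda_Sa$, the left side of \eqref{margin} is at least $\alpha\norm a_\infty$, and $\norm x\le\sqrt{2k}\norm a_\infty$. Hence we may take $\gamma=\alpha/\sqrt{2k}$, which gives $K\le4\sqrt k/\alpha^{3/2}$.

For a decodable mask, repeating columns of $A$ almost surely leaves the prediction unchanged. So at any width $p'\ge p$, a dictionary within $\varepsilon$ of the optimal masked loss has loss at most that of $A$ plus $\varepsilon$. We state our guarantees for all dictionaries with this last property, which covers minimizers whenever they exist.

\section{Main Results}\label{main}
We begin with reconstruction, since it sets the scale against which masking should be judged.

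\begin{assumption}\label{as1}
No nonzero $2k$-sparse vector lies in the kernel of $A$. Moreover, $\E[z_i\mid S,(z_j)_{j\ne i}]=0$ for every $i$, as holds for independent centered coefficients.
\end{assumption}

\begin{theorem}[Overfitting with One Extra Atom]\label{overfit}
Under Assumption~\ref{as1} there are $c,C>0$ such that the following hold for all sufficiently small $\sigma$.
\begin{enumerate}
\item[(a)] Every $B\in\R^{d\times(p+1)}$ whose loss $L(B)$ is within $c\sigma^2$ of the infimum at that width satisfies $d_R(A,B)\ge c\sigma^2$ and $L(B)\le L(A)-c\sigma^2$.
\item[(b)] If all $\pi_S$ are positive and $p\le p'<2p-k$, then every $B\in\R^{d\times p'}$ with $L(B)\le L(A)+\sigma^2$ satisfies $d_R(A,B)\le C\sigma^2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch.} Suppose $B$ contains $A$ up to $o(\sigma)$. After rescaling by $\sigma$, choosing a support amounts to quantizing the noise orthogonal to $V_S$, with codepoints on a line and one of them at the origin. This quantizer violates a version of the centroid condition of \citet{lloyd82}. Moving one true atom together with the extra atom therefore lowers the loss by order $\sigma^2$.
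\medskip

We now turn to masking. Let $R^*(M)$ be the least mean squared error with which $[y]_{M^c}$ can be predicted from $[y]_M$ and the true support. Then $R^*(M)\le\Lm(B,M)$ for every $B$ of every width.

\begin{theorem}[Near-Optimality of the Ground Truth]\label{value}
For every decodable mask $M$ there is a function $\Delta_M(\sigma)=o(\sigma^2)$, given in \eqref{Delta}, such that for all $\sigma>0$,
\[
\Lm(A,M)-\inf_B\Lm(B,M)\ \le\ \Lm(A,M)-R^*(M)\ \le\ \Delta_M(\sigma).
\]
If $z$ is regular, then $\Delta_M(\sigma)=O(\sigma^3)$. More precisely, rescale the columns of $A$, and inversely the entries of $z$, so that $P_MA$ has unit columns. Suppose that in this scaling $z$ is $\kappa$-regular and $\norm{P_{M^c}Ax}\le\beta\norm x$ for $2k$-sparse $x$. Then, for a universal constant $C_0$,
\[
\Delta_M(\sigma)\le C_0\,\beta^2\,kK^3(\log p)^{3/2}\,\kappa\,\sigma^3 .
\]
\end{theorem}

\noindent\textbf{Proof Sketch.} We compare both the decoder and the Bayes predictor with least squares on the true support. The decoder always lies within order $\sigma$ of that estimate. It differs from it only when some coefficient is itself of order $\sigma$, which has probability of order $\kappa\sigma$. A symmetrization argument handles the Bayes predictor.

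\begin{remark}
Under the hypotheses of \citet{cwcg23}, the gap that they show tends to zero is at most a constant times $\beta^2k^{5/2}(\log p)^{3/2}\sigma^3/\sigma_z$. The constant depends only on $\alpha$.
\end{remark}

Recovery needs two further ingredients. The supports must be varied enough to distinguish the atoms, and the hidden coordinates must carry information about the code.

\begin{assumption}\label{as2}
All $\pi_S$ are positive, $M$ is decodable, and $P_{M^c}A_S$ has rank $k$ for every $S$.
\end{assumption}

\begin{theorem}[Recovery from a Single Mask]\label{recovery}
Under Assumption~\ref{as2}, for each $p'\ge p$ there are $c,C>0$ with the following property. Let $\sigma\le1$ and $\varepsilon\ge0$ satisfy $\varepsilon+\Delta_M(\sigma)\le c\sigma^2$. Let $B\in\R^{d\times p'}$ be any dictionary with $\Lm(B,M)\le\Lm(A,M)+\varepsilon$. Then
\[
\err_i(B)\le C\,\frac{\varepsilon+\Delta_M(\sigma)}{\sigma^2}
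\]
holds for every $i\in[p]$ if $p'<2p-k$, and for all but at most $\sqrt{kp'}$ indices $i$ in general.
\end{theorem}

\noindent\textbf{Proof Sketch.} The predictor defined by $B$ switches among finitely many linear maps. For each $S$, one of them must be close to oracle least squares. Agreement on the signal alone would say little, since an atom can be tilted in its visible coordinates and corrected in its hidden ones. Such a tilt amplifies noise, however, as in the Gauss--Markov theorem. This forces $k$ columns of $B$ to lie near $V_S$. A counting argument shows that doing so for every $S$ while omitting an atom requires $2p-k$ columns.
\medskip

Thus all $o(\sigma^2)$-minimizers have $d_R\to0$ when $p'<2p-k$. At any width they have $\limsup_{\sigma\to0}d_R\le2\sqrt{kp'}/p$, which is small when $p'\ll p^2/k$. For exhaustive search, neither the threshold $2p-k$ nor the order $p^2$ can be improved.

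\begin{proposition}[Limits of Over-realization]\label{sharp}
Let $k\ge2$, and suppose no nonzero $3k$-sparse vector lies in the kernel of $P_MA$. Consider the following dictionaries, with columns normalized:
\[
B^{(1)}=\{A_j:j\ge2\}\cup\{A_1+A_j:2\le j\le p-k+2\},\qquad B^{(2)}=\{A_i\pm A_j:i<j\}.
\]
The first has $2p-k$ columns and omits $A_1$. The second has $p(p-1)$ columns and omits every atom. With exhaustive search, both have masked loss $R^*(M)+o(\sigma^2)$, and $R^*(M)+O(\sigma^3)$ if $z$ is regular. The same holds for $B^{(2)}$ with OMP if $k=2$ and the columns of $P_MA$ are orthogonal and of equal length.
\end{proposition}

For regular $z$ and $\varepsilon=0$, Theorem~\ref{recovery} gives $d_R=O(\sigma)$, which does not yet beat reconstruction. Drawing the mask at random removes the factor $\sigma^{-2}$ from the bound.

\begin{assumption}\label{as3}
We have $k\ge2$, all $\pi_S$ are positive, and every square submatrix of $A$ is invertible. With $s=\lceil\sqrt{d\log p}\,\rceil$, the number $h$ of hidden coordinates satisfies $\max(k,2s)\le h\le d-2k$. Every mask with $|M^c|=h$ is decodable.
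\end{assumption}

\begin{theorem}[Recovery from Random Masks]\label{fast}
Under Assumption~\ref{as3}, let $p\le p'<2p-k$ and $\Delta(\sigma)=\max_{|M^c|=h}\Delta_M(\sigma)$. There are $c,C>0$ with the following property. If $\sigma\le1$, $\varepsilon\ge0$ and $\varepsilon+\Delta(\sigma)\le c\sigma^2$, then every $B\in\R^{d\times p'}$ with $\Lr(B)\le\Lr(A)+\varepsilon$ satisfies
\[
\max_{i\in[p]}\err_i(B)\le C\,\bigl(\varepsilon+\Delta(\sigma)\bigr).
\]
\end{theorem}

\noindent\textbf{Proof Sketch.} An error in a hidden coordinate of an atom is multiplied by the signal rather than by the noise, so it is expensive. The difficulty is that $B$ may hold many inaccurate copies of $A_i$, and for each support and mask the decoder might use a copy whose error is entirely visible. We construct one support and one mask for which every copy fails.

\begin{remark}\label{nonvacuous}
Assumption~\ref{as3} holds for typical dictionaries. Let $A$ be a Gaussian matrix with normalized columns and $p\ge d$. Its square submatrices are almost surely invertible. For exhaustive search, this already makes every mask with $h\le d-2k$ decodable. For OMP, take $h=2s$. With high probability, and up to universal constants, the squared entries of $A$ are at most $(\log p)/d$ and its coherence is at most $\sqrt{(\log p)/d}$. Deleting any $h$ rows then leaves coherence at most of order $(\log p)^{3/2}/\sqrt d$. So all masks are decodable when $k$ is at most a small multiple of $\sqrt d/(\log p)^{3/2}$.
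\end{remark}

Theorems~\ref{overfit}, \ref{value} and~\ref{fast} together compare the two objectives on the same data and at the same width.

\begin{corollary}[Separation]\label{separation}
Suppose Assumption~\ref{as3} holds, $p\ge k+2$, and the nonzero coefficients are independent standard Gaussians. Let $B_{\mathrm{rec}}$ and $B_{\mathrm{mask}}$ be any dictionaries with $p+1$ columns that minimize $L$ and $\Lr$, respectively, to within $\sigma^3$. Then, as $\sigma\to0$,
\[
d_R(A,B_{\mathrm{rec}})=\Theta(\sigma^2)\qquad\text{and}\qquad d_R(A,B_{\mathrm{mask}})=O(\sigma^3).
\]
\end{corollary}

A form of this contrast holds at every width $p<p'<2p-k$. Repeating columns of $B_{\mathrm{rec}}$ gives a dictionary that beats $A$ in reconstruction loss and has error $\Omega(\sigma^2)$. Every dictionary that matches or beats $A$ in $\Lr$ has error $O(\sigma^3)$.

\section{Conclusion}
Below width $2p-k$, a nearly optimal masked loss forces a dictionary to contain the whole ground truth. With random masks it does so to an accuracy that minimizers of the reconstruction loss miss even with one extra atom.

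These results concern population losses. They do not address sample complexity or the convergence of a training algorithm. Apart from Theorem~\ref{value}, our constants are not explicit, and we do not claim that they are polynomial in the dimensions. In particular, Theorem~\ref{overfit} does not reproduce the dimension-free loss gap $\Omega(k\sigma^2)$ that \citet{cwcg23} obtain with a much wider dictionary.

Three questions remain open. The exact width threshold for OMP may exceed $2p-k$. The exponent $3$ in Corollary~\ref{separation} may not be optimal. Finally, we have bounded the error of all reconstruction minimizers from below only at width $p+1$, and it would be useful to know when that bound persists at larger widths.

\appendix
\section{Full Proofs}\label{proofs}
Three elementary lemmas used below are proved in Section~\ref{aux}. When we argue along a sequence, we suppress its index.

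\subsection{Proof of Theorem~\ref{overfit}}
The loss $L$ depends only on spans of columns, so the dictionaries we construct here need not be normalized. We first compute its limit for dictionaries that nearly contain $A$.

Let $\sigma\to0$ along a sequence, and let $B=[\tilde A,b]$ with $\tilde A=A+\sigma D+o(\sigma)$ for a fixed matrix $D$. For each $S$ write
\[
b=\tilde Ax^S+w^S,\qquad \supp(x^S)\subseteq S,\qquad w^S\perp\spn(\tilde A_S).
\]
After passing to a subsequence, each pair $(S,j)$ with $j\in S$ is of one of two types:
\begin{enumerate}
\item[(i)] $x_j^S\ne0$, and $w^S/(\sigma x^S_j)$ converges to a vector $u_{S,j}$, necessarily in $V_S^\perp$;
\item[(ii)] $x^S_j=0$ throughout, or $\norm{w^S}/(\sigma|x^S_j|)\to\infty$.
\end{enumerate}
Let $J_S$ be the set of $j$ of type (i). For $S=\supp(z)$, define the random set $\mathcal X=\{0\}\cup\{z_ju_{S,j}:j\in J_S\}$.

\begin{lemma}\label{limit}
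Along a further subsequence, $L(B)/\sigma^2\to\E\dist\bigl(Q_S(g-Dz),\mathcal X\bigr)^2$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which the projection onto the span of each set of $k$ columns converges. Fix $S,z,g$, so that $y=\tilde Az+\sigma(g-Dz)+o(\sigma)$. For each set of $k$ columns, consider the distance from $y$ to its span, divided by $\sigma$.

Suppose the set includes some $\tilde A_l$ with $l\notin S$. The limiting span has dimension at most $k$ and contains $A_l\notin V_S$, so it does not contain $V_S$. Almost surely it does not contain $Az$, and the ratio tends to infinity.

For the set $\tilde A_S$, the ratio tends to $\norm{Q_S(g-Dz)}$.

The remaining sets consist of $b$ and $\tilde A_{S\setminus\{j\}}$ for some $j\in S$. In type (i), we may replace $b$ by $\tilde A_j+w^S/x^S_j=\tilde A_j+\sigma u_{S,j}+o(\sigma)$ without changing the span. The ratio then tends to $\norm{Q_S(g-Dz)-z_ju_{S,j}}$. In type (ii), suppose the ratio is bounded along a subsequence, and let $a$ be the coefficient of $b$ in a best approximation. Projecting onto $\spn(\tilde A_S)$ and onto its complement gives $ax^S_j=z_j+O(\sigma)$ and $aw^S=O(\sigma)$. Since $z_j\ne0$ almost surely, this contradicts (ii). So the ratio tends to infinity.

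The smallest ratio is at most $\norm g+C\norm z$, and dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{overfit}(a)]
It suffices to prove the bound on $d_R$. Indeed, $[A,A_1]$ has $d_R=0$ and loss $L(A)$, so $L(A)$ then exceeds the infimum by more than $c\sigma^2$. Halving $c$ gives the other assertion.

If the bound fails, there is a sequence with $\sigma\to0$, $d_R(A,B)=o(\sigma^2)$, and $L(B)$ within $o(\sigma^2)$ of the infimum. Up to order and signs, $B=[\tilde A,b]$ with $\tilde A=A+o(\sigma)$. Apply Lemma~\ref{limit} with $D=0$. We obtain a contradiction by finding $B'$ of the same width with $\lim\,(L(B')-L(B))/\sigma^2<0$ along a subsequence.

Suppose first that $u_{S,j}=0$ whenever $\pi_S>0$ and $j\in J_S$. Then $L(B)/\sigma^2\to d-k$. Choose $S_0$ with $\pi_{S_0}>0$, an index $i\in S_0$, and a unit vector $u\perp V_{S_0}$. Put $B'=[A,A_i+\sigma u]$. On the support $S_0$, the set $\mathcal X$ for $B'$ contains $z_iu$, which with positive probability is closer to $Q_{S_0}g$ than the origin is. By Lemma~\ref{limit}, $\lim L(B')/\sigma^2<d-k$.

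We may therefore assume that $u_{S_0,i}\ne0$ for some $S_0$ with $\pi_{S_0}>0$ and some $i\in J_{S_0}$.

\emph{Step 1: a common direction.} Let $S_*$ minimize $\norm{w^S}$, and put $x=x^{S_*}$. We have $\tilde A(x-x^S)=w^S-w^{S_*}$, and $x-x^S$ is $2k$-sparse. Hence
\begin{equation}\label{coeff}
\norm{x-x^S}\le C\norm{w^S}\qquad\text{for every }S.
\end{equation}
If $i\in J_S$, then $\norm{w^S}=O(\sigma|x_i^S|)$. By \eqref{coeff}, $x_i/x^S_i\to1$ and $x_l=O(\sigma|x_i|)$ for $l\notin S$. Let $F$ be the intersection of all $S$ with $i\in J_S$. It follows that
\[
\frac{b-\tilde A_F[x]_F}{\sigma x_i}=\frac{w^{S_*}+\sum_{l\notin F}x_l\tilde A_l}{\sigma x_i}
\]
is bounded, so we may assume that it converges to a vector $u$. If $i\in J_S$, then $F\subseteq S$, and projecting the left side onto $\spn(\tilde A_S)^\perp$ gives $w^S/(\sigma x_i)$. Therefore
\begin{equation}\label{common}
u_{S,i}=Q_Su\qquad\text{whenever }i\in J_S.
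\end{equation}

\emph{Step 2: the perturbation.} Fix $t\in\R$. Form $B'=[\tilde A',b']$ by adding $\sigma tu$ to $\tilde A_i$ and $\sigma tx_iu$ to $b$. For every $S$,
\[
b'=\tilde A'x^S+w^S+\sigma t(x_i-x^S_i)u .
\]
The last term is $O(\sigma\norm{w^S})$ by \eqref{coeff}. The projection of $w^S$ onto $\spn(\tilde A'_S)$ is also $O(\sigma\norm{w^S})$. Passing from $B$ to $B'$ thus changes $x^S$ and $w^S$ by $O(\sigma\norm{w^S})$. In particular, each pair of type (i) keeps its type and its limit $u_{S,j}$.

Let $X$ be the point of $\mathcal X$ nearest to $Q_Sg$. Lemma~\ref{limit}, applied to $B'$ with $Dz=tz_iu$, gives
\[
\lim\frac{L(B')-L(B)}{\sigma^2}\le\E\norm{Q_Sg-X-tz_iQ_Su}^2-\E\norm{Q_Sg-X}^2=2t\,\E[z_i\ip Xu]+O(t^2).
\]
It remains to show that $\E[z_i\ip Xu]>0$, since a small negative $t$ then gives the contradiction.

\emph{Step 3: the sign of the derivative.} For a finite set $Y\subset\R$ containing $0$, let $\psi(Y)$ be the expectation of the point of $Y$ nearest to $G\sim\mathcal N(0,1)$. Note that $|\psi|\le2\E|G|$. We claim that
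\begin{equation}\label{psi}
q\,\bigl(\psi(Y\cup\{q\})-\psi(Y)\bigr)>0\qquad\text{for all }q\notin Y.
\end{equation}
By symmetry, assume $q>0$. Let $q_-\ge0$ be the largest point of $Y$ below $q$. If no point of $Y$ exceeds $q$, the claim is clear. Otherwise let $q_+$ be the smallest such point. The change in $\psi$ is
\[
(q-q_-)\,\Prob\Bigl(\tfrac{q_-+q}2<G<\tfrac{q_-+q_+}2\Bigr)-(q_+-q)\,\Prob\Bigl(\tfrac{q_-+q_+}2<G<\tfrac{q+q_+}2\Bigr).
\]
The two intervals have lengths $(q_+-q)/2$ and $(q-q_-)/2$. The Gaussian density is strictly larger on the first, which proves \eqref{psi}.

Now condition on $S$. The vectors $u_{S,j}$ are limits of multiples of $w^S$, so $u_{S,j}=a_jn$ for a single unit vector $n\in V_S^\perp$. Thus $\E[X\mid S,z]=\psi(Y)n$, where $Y=\{0\}\cup\{a_jz_j:j\in J_S\}$. Define $Y_-$ in the same way, omitting $j=i$. Assumption~\ref{as1} gives $\E[z_i\psi(Y_-)\mid S]=0$. Supports with $i\notin J_S$ therefore contribute zero.

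If $i\in J_S$, then $\ip nu=a_i$ by \eqref{common}, and
\[
\E[z_i\ip Xu\mid S]=\E\bigl[a_iz_i\bigl(\psi(Y_-\cup\{a_iz_i\})-\psi(Y_-)\bigr)\bigm|S\bigr]\ge0 .
\]
For $S=S_0$ we have $a_i\ne0$, and $a_iz_i\notin Y_-$ almost surely because $[z]_S$ has a density. By \eqref{psi}, the inequality is then strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{overfit}(b)]
Since $L(A)\le d\sigma^2$, we have $\E\min_{|T|=k}\dist(Az,\spn(B_T))^2\le2L(B)+2d\sigma^2\le C\sigma^2$. Condition on $S$ and apply Lemma~\ref{pigeon} to the matrices $(I-\Pi_{\spn(B_T)})A_S$. One of them has norm at most $C\sigma$. By Lemma~\ref{gap}, the corresponding $k$ columns lie within $C\sigma$ of $V_S$. Lemma~\ref{count} below completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{value}}\label{valueproof}
\begin{proof}
The rescaling in the statement changes neither $y$ nor the predictions made with $A$. It preserves Assumption~\ref{data} and regularity. We work in that scaling, with $\Lambda=P_MA$, $H=P_{M^c}A$, and $\beta$ the norm of $H$ on $2k$-sparse vectors. We identify vectors in $\R^S$ with their extensions by zero. Given $S$, put
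\[
\zeta=\Lambda_S^+[g]_M,\qquad \bar z=\Lambda_S^+[y]_M=z+\sigma\zeta,\qquad g^\perp=(I-\Lambda_S\Lambda_S^+)[g]_M,\qquad\nu=\max_j|\ip{\Lambda_j}{g^\perp}|.
\]
Then $[y]_M=\Lambda\bar z+\sigma g^\perp$, and $z,\zeta,g^\perp$ are independent given $S$. Define
\begin{equation}\label{Delta}
\Delta_M(\sigma)=\beta^2\sigma^2\,\E\Bigl[\norm\zeta^2\omega(2\sigma\norm\zeta)+kK^2\nu^2\omega(2K\sigma\nu)\Bigr].
\end{equation}
This is $o(\sigma^2)$ by dominated convergence. Up to universal constants, Gaussian moment bounds give $\E\norm\zeta^3\lesssim k^{3/2}/\lambda^3\le K^3$ and $\E\nu^3\lesssim(\log p)^{3/2}$. These yield the stated bound when $\omega(t)\le\kappa t$.

Write $f_B=[B\hat z]_{M^c}$ for the prediction made with $B$. Let $\bar f=H\bar z$ and $f^*=\E[[y]_{M^c}\mid[y]_M,S]$. By orthogonality of conditional expectation,
\begin{equation}\label{pyth}
\Lm(B,M)=R^*(M)+\E\norm{f_B-f^*}^2\qquad\text{for every }B.
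\end{equation}

\emph{Step 1: least squares is close to the Bayes predictor.} By independence, $\bar f-f^*=\sigma H\,\E[\zeta\mid\bar z,S]$. Condition on $S$. Let $\phi$ be the density of $\zeta$, which is even, and let $q$ be the density of $\bar z$. Put $\delta(x,w)=\rho_S(x-\sigma w)-\rho_S(x+\sigma w)$. Then
\[
q(x)\,\E[\zeta\mid\bar z=x]=\frac12\int w\,\delta(x,w)\phi(w)\,dw,\qquad\frac12\int|\delta(x,w)|\phi(w)\,dw\le q(x).
\]
The Cauchy--Schwarz inequality gives $q(x)\norm{\E[\zeta\mid\bar z=x]}^2\le\frac12\int\norm w^2|\delta(x,w)|\phi(w)\,dw$. Integrating over $x$ and averaging over $S$, we obtain
\begin{equation}\label{bayes}
\E\norm{\bar f-f^*}^2\le\tfrac12\beta^2\sigma^2\,\E\bigl[\norm\zeta^2\omega(2\sigma\norm\zeta)\bigr].
\end{equation}

\emph{Step 2: the decoder is close to least squares.} Let $T$ and $\hat z$ be the output of the decoder for $A$, and put $v=\hat z-\bar z$. We claim that $\norm v\le K\sigma\nu$ always. If $T=S$, then $v=0$.

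Otherwise, consider the first step at which OMP selects an index outside $S$. The residual before this step is $x+\sigma g^\perp$ for some $x\in\spn(\Lambda_S)$. It is orthogonal to the columns already selected, and $g^\perp$ is orthogonal to $\Lambda_S$. Thus \eqref{margin} forces $\gamma\norm x\le\sigma\nu$. Residual norms do not increase, so
\[
\norm{\sigma g^\perp-\Lambda v}^2\le\norm x^2+\sigma^2\norm{g^\perp}^2 .
\]
For exhaustive search the same inequality holds with $x=0$. The vector $v$ is $2k$-sparse and has at most $k$ nonzero entries outside $S$. Hence
\[
\lambda^2\norm v^2\le2\sigma\ip{g^\perp}{\Lambda v}+\norm x^2\le2\sigma\nu\sqrt k\,\norm v+\norm x^2 ,
\]
and solving this quadratic inequality proves the claim.

If $v\ne0$, some $i\in S$ is missing from $T$, so $|z_i+\sigma\zeta_i|=|v_i|\le K\sigma\nu$. Given $S$ and $g$, Lemma~\ref{smallball} bounds the probability that such an $i$ exists by $\frac k2\omega(2K\sigma\nu)$. Therefore
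\begin{equation}\label{decoder}
\E\norm{f_A-\bar f}^2\le\tfrac12\beta^2\sigma^2\,\E\bigl[kK^2\nu^2\omega(2K\sigma\nu)\bigr].
\end{equation}
Equations \eqref{bayes} and \eqref{decoder} give $\E\norm{f_A-f^*}^2\le\Delta_M(\sigma)$, and \eqref{pyth} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{recovery}}
From here on $A$ again has unit columns, and $\Lambda=P_MA$ and $H=P_{M^c}A$ are not rescaled. The predictors $\bar f$ and $f^*$ do not depend on this choice. The first lemma passes from the loss to subspaces.

\begin{lemma}\label{subspace}
Under Assumption~\ref{as2}, suppose that $\Lm(B,M)-R^*(M)\le\eta^2$ and $\Delta_M(\sigma)\le\eta^2$. Suppose also that $\sigma\le1$ and $\theta:=\eta/\sigma\le c$. Then for every $S$ there is a set $T(S,M)$ of $k$ columns of $B$ such that each column $b$ in it satisfies
\begin{align}
\norm{Q_Sb}&\le C\theta,\label{coarse}\\
\norm{[Q_Sb]_{M^c}}&\le C\bigl(\eta+\theta\norm{Q_Sb}\bigr).\label{fine}
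\end{align}
\end{lemma}
\begin{proof}
By \eqref{pyth} and \eqref{bayes}, $\E\norm{f_B-\bar f}^2\le3\eta^2$. Condition on $S$. Put $W=H_S\Lambda_S^+$ and $W_T=P_{M^c}B_T(P_MB_T)^+$. When the decoder selects $T$,
\[
f_B-\bar f=(W_T-W)\Lambda_S[z]_S+\sigma(W_T-W)[g]_M .
\]
The vector $([z]_S,[g]_M)$ has a density that does not depend on $\sigma$ or $B$. Since $\pi_S>0$, Lemma~\ref{pigeon} provides a set $T$ with
\begin{equation}\label{twoscales}
\norm{(W_T-W)\Lambda_S}\le C\eta,\qquad\norm{W_T-W}\le C\theta .
\end{equation}

Let $U=\spn(P_MB_T)$ and $U_0=\spn(\Lambda_S)$. Since $H_S$ has rank $k$, we have $\norm{\Pi_{U_0}a}\le C\norm{Wa}$ for every $a$. Since $W_T$ vanishes on $U^\perp$, \eqref{twoscales} gives
\begin{equation}\label{angle}
\norm{\Pi_{U^\perp}\Pi_{U_0}}=\norm{\Pi_{U_0}\Pi_{U^\perp}}\le C\theta .
\end{equation}
For small $c$, Lemma~\ref{gap} applies. It shows that $P_MB_T$ has rank $k$, so $[b]_{M^c}=W_T[b]_M$ for each column $b$ of $B_T$. It also provides $x\in\R^k$ with $\norm x\le C$ and $\Pi_U\Lambda_Sx=[b]_M$.

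Put $e=b-A_Sx$. Using $W_T=W_T\Pi_U$ and $W\Lambda_S=H_S$, we find
\[
[e]_M=-\Pi_{U^\perp}\Lambda_Sx,\qquad[e]_{M^c}=(W_T-W)\Lambda_Sx .
\]
These have norms at most $C\theta$ and $C\eta$, respectively. As $\eta\le\theta$, this proves \eqref{coarse}.

Next, $[e]_M\in U^\perp$, so \eqref{angle} gives $\norm{\Lambda_S^\top[e]_M}\le C\theta\norm e$. Since $A_S^\top e=\Lambda_S^\top[e]_M+H_S^\top[e]_{M^c}$, it follows that
\[
\norm{\Pi_{V_S}e}\le C(\theta\norm e+\eta).
\]
Now $e=Q_Sb+\Pi_{V_S}e$, so for small $c$ we get $\norm e\le2\norm{Q_Sb}+C\eta$. Finally, $\norm{[Q_Sb]_{M^c}}\le\norm{[e]_{M^c}}+\norm{\Pi_{V_S}e}$, which proves \eqref{fine}.
\end{proof}

The second lemma passes from subspaces to atoms. It only counts columns, so it allows them to be arbitrarily close to linearly dependent.

\begin{lemma}\label{count}
Suppose no nonzero $2k$-sparse vector lies in the kernel of $A$. Let $p'\ge p$ and $\delta\le c$. Suppose that for each $S$, at least $k$ columns of $B\in\R^{d\times p'}$ lie within $\delta$ of $V_S$. Then $\err_i(B)\le C\delta^2$ for all $i$ if $p'<2p-k$, and for all but at most $\sqrt{kp'}$ indices in general.
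\end{lemma}
\begin{proof}
Discard the columns that are not within $\delta$ of any $V_S$. For each remaining column $b$, let $F_b$ be the intersection of all $S$ with $\norm{Q_Sb}\le\delta$.

If $Ax$ and $Ax'$ are both within $\delta$ of $b$, with $x$ supported in $S$ and $x'$ in $S'$, then $\norm{x-x'}\le C\delta$. In particular $|x_l|\le C\delta$ for $l\in S\setminus S'$. Varying $S'$ shows that $b$ is within $C\delta$ of $\spn(A_{F_b})$. Since $b$ is a unit vector, $F_b$ is nonempty for small $c$, and $F_b=\{i\}$ implies $\err_i(B)\le C\delta^2$.

Count the sets $F_b$ with multiplicity. There are at most $p'$ of them, and every $S$ contains at least $k$. Call $i$ \emph{missing} if no $F_b$ equals $\{i\}$.

Suppose $p'<2p-k$ and $i$ is missing. Start with $Z=[p]$. While $|Z|>k$ and some $j\in Z\setminus\{i\}$ belongs to at least two sets $F_b\subseteq Z$, remove one such $j$ from $Z$. If we reach $|Z|=k$, then $Z$ contains at most $p'-2(p-k)<k$ of the sets, a contradiction. Otherwise we stop earlier, with each $j\in Z\setminus\{i\}$ in at most one $F_b\subseteq Z$. Every $F_b$ has an element other than $i$. So any $S$ with $i\in S\subseteq Z$ contains at most $k-1$ of the sets, again a contradiction.

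For general $p'$, let $m$ be the number of missing indices. If $m<k$, which is always so when $k=1$, then $m^2\le kp'$. Otherwise, choose $S$ uniformly among the $k$-sets of missing indices. Any $F_b$ that it can contain has at least two elements. Taking expectations gives
\[
k\le p'\,\frac{k(k-1)}{m(m-1)} .
\]
Hence $m^2\le(k-1)p'+m\le kp'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
By Theorem~\ref{value}, Lemma~\ref{subspace} applies with $\eta^2=\varepsilon+\Delta_M(\sigma)$. By \eqref{coarse}, Lemma~\ref{count} then applies with $\delta=C\eta/\sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}
\begin{proof}
The omitted atoms are not parallel to any column, because any three columns of $A$ are independent. In both dictionaries, each $V_S$ is spanned by $k$ columns. For $B^{(1)}$, this is because any $S$ containing $1$ also contains an index in $\{2,\dots,p-k+2\}$. For $B^{(2)}$, the vectors $A_i\pm A_j$ with $i,j\in S$ span $V_S$.

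Write $B=A\Gamma$, where $\Gamma$ has $2$-sparse columns. Define $\bar z$ and $g^\perp$ as in Section~\ref{valueproof}, and put $v=\Gamma\hat z-\bar z$. Then $v$ is $3k$-sparse and $f_B-\bar f=Hv$. Exhaustive search gives $\norm{\sigma g^\perp-\Lambda v}\le\sigma\norm{g^\perp}$, so $\norm v\le C\sigma\norm g$.

If the range of $\Gamma_T$ is $\R^S$ for the selected $T$, then $v=0$. For any other $T$, this range does not contain $\R^S$. We can then fix a unit vector $n_{S,T}$ orthogonal to the range with $[n_{S,T}]_S\ne0$. Selecting such a $T$ implies $|\ip{n_{S,T}}{\bar z}|\le\norm v\le C\sigma\norm g$. Lemma~\ref{smallball}, conditionally on $S$ and $g$, and a union bound over $T$ give
\begin{equation}\label{vbound}
\E\norm v^2\le C\sigma^2\,\E\bigl[\norm g^2\omega(C\sigma\norm g)\bigr].
\end{equation}
This is $o(\sigma^2)$, and $O(\sigma^3)$ for regular $z$. Equations \eqref{pyth} and \eqref{bayes} prove the claim for exhaustive search.

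For the claim about OMP, rescale so that $\Lambda$ has orthonormal columns, and let $x=\Lambda^\top[y]_M$. This vector equals $\bar z$ on $S=\{i,j\}$, and its other entries have magnitude at most $\sigma\nu$. The first step selects an atom supported on the two largest entries $|x_a|\ge|x_b|$. It leaves residual entries of magnitude $(|x_a|-|x_b|)/2$ at $a$ and $b$. If this exceeds $\sigma\nu$, the second step selects the other atom on $\{a,b\}$ and removes both entries. Otherwise all residual entries are already at most $\sigma\nu$.

In either case $\norm{x-\Gamma\hat z}\le\sqrt p\,\sigma\nu$, so $\norm v\le2\sqrt p\,\sigma\nu$. Moreover, $v=0$ unless one of $|\bar z_i|$, $|\bar z_j|$, $|\bar z_i\pm\bar z_j|/2$ is at most $\sigma\nu$. Since $\nu\le\norm g$, Lemma~\ref{smallball} again gives \eqref{vbound}.
\end{proof}

\subsection{Proof of Theorem~\ref{fast}}
\begin{proof}
Since all square submatrices of $A$ are invertible and $h\ge k$, every mask with $|M^c|=h$ satisfies Assumption~\ref{as2}. Invertibility has two further consequences.
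\begin{enumerate}
\item[(G1)] A nonzero vector in the span of at most $2k$ columns of $A$ has fewer than $2k$ zero entries. As $d-2k\ge2s$, it is not $2s$-sparse.
\item[(G2)] A nonzero $s$-sparse vector is orthogonal to fewer than $s$ columns of $A$.
\end{enumerate}
Put $\eta^2=\varepsilon+\Delta(\sigma)$. The numbers $\Lm(B,M)-R^*(M)$ are nonnegative, and their average is at most $\eta^2$ by Theorem~\ref{value}. Each is therefore at most $\binom dh\eta^2$. So Lemma~\ref{subspace} applies to every mask, with adjusted constants.

Suppose the theorem is false. Then there are an index $i$ and a sequence of instances $(\sigma,\varepsilon,B)$ with $\err_i(B)>0$ and
\[
\theta=\eta/\sigma\to0,\qquad\eta^2/\err_i(B)\to0 .
\]
Pass to a subsequence along which each column $b$ converges to a limit $b^\infty$ and all index sets $T(S,M)$ are constant. By \eqref{coarse}, $b\in T(S,M)$ implies $b^\infty\in V_S$. We will find $S$ and $M$ for which fewer than $k$ columns can belong to $T(S,M)$.

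\emph{Step 1: copies of $A_i$.} By Lemma~\ref{count}, for each $j$ some column converges to $\pm A_j$. For each $j\ne i$, designate one such column as the \emph{representative} of $j$. Call all other columns \emph{spare}. There are $p'-(p-1)\le p-k$ of them.

Call a spare column a \emph{copy} if $b^\infty=\pm A_i$. Write a copy as $b=aA_i+\delta v$, with $\delta\ge0$ and $v$ a unit vector orthogonal to $A_i$. Then $\err_i(B)\le2\delta^2$, so $\eta/\delta\to0$. We may assume that $v$ converges to a unit vector $v_b$. If the copy belongs to $T(S,M)$, then $i\in S$ and $Q_Sb=\delta Q_Sv$. Dividing \eqref{fine} by $\delta$ and passing to the limit gives
\begin{equation}\label{visible}
[Q_Sv_b]_{M^c}=0\qquad\text{for every copy }b\in T(S,M).
\end{equation}

\emph{Step 2: sparse errors.} Say that a support $S\ni i$ is \emph{thin} for a copy $b$ if $Q_Sv_b$ is $s$-sparse, possibly zero. If $S$ and $S'$ are both thin for $b$, then $Q_Sv_b-Q_{S'}v_b$ is $2s$-sparse and lies in $V_S+V_{S'}$. By (G1) it vanishes. A copy with a thin support therefore has a decomposition
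\[
v_b=Ax_b+e_b
\]
such that $e_b=Q_Sv_b$ and $\supp(x_b)\subseteq S$ for \emph{every} $S$ that is thin for $b$. Here we used the uniqueness of $k$-sparse representations. Call such a copy \emph{special} if $\supp(x_b)\subseteq\{i\}$. For a special copy $e_b\ne0$, because $v_b$ is a unit vector orthogonal to $A_i$. Let $r$ be the number of special copies.

\emph{Step 3: choosing the support.} For each spare column that is not special, ban at most one index in $[p]\setminus\{i\}$, as follows.
\begin{itemize}
\item If $b$ is not a copy and $b^\infty$ has a $k$-sparse representation in $A$, ban an index other than $i$ in the support of that representation.
\item If $b$ is a copy with a thin support, ban an index in $\supp(x_b)\setminus\{i\}$.
\end{itemize}
At least $(p-1)-(p-k-r)=k-1+r$ indices of $[p]\setminus\{i\}$ remain unbanned. By (G2), the vector $e_b$ of a special copy is orthogonal to fewer than $s$ columns of $A$. Averaging over the unbanned indices gives one, say $l$, such that $A_l$ is orthogonal to $e_b$ for at most $rs/(k-1+r)\le s$ special copies. Let $S$ consist of $i$, $l$, and $k-2$ further unbanned indices.

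If $S$ is thin for a copy $b$, then $b$ is special, since otherwise $S$ would contain a banned index. In that case $Q_Sv_b=e_b$ is nonzero and orthogonal to $A_l$. Consequently $Q_Sv_b\ne0$ for every copy, and it has more than $s$ nonzero entries for all but at most $s$ copies.

\emph{Step 4: choosing the mask.} For each of these at most $s$ exceptional copies, pick one coordinate in the support of $Q_Sv_b$. Then draw $s$ more coordinates independently and uniformly. They miss a given support of size greater than $s$ with probability at most $e^{-s^2/d}\le1/p$. There are fewer than $p$ copies, so some outcome meets all the remaining supports. Extend the at most $2s\le h$ chosen coordinates to a hidden set $M^c$ of size $h$.

By \eqref{visible}, $T(S,M)$ contains no copy. It contains no other spare column, since the bans ensure that $b^\infty\notin V_S$ for those columns. The representative of $j$ can belong to it only if $j\in S\setminus\{i\}$. Thus $|T(S,M)|\le k-1$, contradicting Lemma~\ref{subspace}.
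\end{proof}

\subsection{Auxiliary Lemmas}\label{aux}

\begin{lemma}\label{smallball}
Let $\xi$ have a density $\rho$ on $\R^n$, and let $\omega_\rho(t)=\sup_{\norm x\le t}\norm{\rho(\cdot+x)-\rho}_{L^1}$. For every unit vector $e$, every $a\in\R$ and every $t\ge0$,
\[
\Prob(|\ip e\xi-a|\le t)\le\tfrac12\,\omega_\rho(2t).
\]
\end{lemma}
\begin{proof}
The left side equals $\Prob(\ip e\xi\le a+t)-\Prob(\ip e{\xi+2te}\le a+t)$. This is at most the total variation distance between $\xi$ and $\xi+2te$.
\end{proof}

\begin{lemma}\label{pigeon}
Let $\xi$ have a density $\rho$ on $\R^n$, and let $N\ge1$. There is $c>0$, depending only on $\rho$ and $N$, such that all matrices $G_1,\dots,G_N$ with $n$ columns satisfy
\[
\E\min_j\norm{G_j\xi}^2\ge c\min_j\norm{G_j}^2 .
\]
\end{lemma}
\begin{proof}
Choose $t>0$ with $\omega_\rho(2t)\le1/N$. Let $e_j$ be a top right singular vector of $G_j$, so that $\norm{G_j\xi}\ge\norm{G_j}\,|\ip{e_j}\xi|$. By Lemma~\ref{smallball}, with probability at least $1/2$ we have $|\ip{e_j}\xi|>t$ for all $j$. Take $c=t^2/2$.
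\end{proof}

\begin{lemma}\label{gap}
Let $U,V$ be subspaces with $\dim U\le\dim V$ and $\norm{\Pi_{U^\perp}\Pi_V}\le\delta\le1/2$. Then $\dim U=\dim V$. Moreover, each $b\in U$ equals $\Pi_Ux$ for some $x\in V$ with $\norm x\le2\norm b$ and $\norm{x-b}\le2\delta\norm b$.
\end{lemma}
\begin{proof}
For $x\in V$ we have $\norm{x-\Pi_Ux}\le\delta\norm x$, and hence $\norm{\Pi_Ux}\ge\norm x/2$. Thus $\Pi_U:V\to U$ is injective, and it is bijective by the assumption on dimensions. Both bounds follow.
\end{proof}

\end{document}
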